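# When the rank condition at one point decides global observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The biomass of an insect farming batch, like many states in process control, has to be inferred from indirect measurements. The standard test, the observability rank condition, gives only a local answer. This paper shows that it gives the global answer for a large class of models. We consider analytic systems on a contractible state space that are tame (for instance, built from rational functions, exponentials and logarithms), are accessible, and have no finite escape hidden from the output in either time direction. Every such system has a global Kalman observability decomposition. In particular, any two states can be distinguished by some input if and only if the rank condition holds at one point. For controllable systems, this test needs no assumption on backward time. Examples show that contractibility, tameness, accessibility and the escape condition cannot be dropped.

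## I. Introduction

Larvae of *Hermetia illucens* are reared for food and feed. Weighing them disturbs their growth, so feedback control needs an estimate of their biomass. Tafat, Moreno and Streif [1] proved that two temperatures determine this biomass when the model parameters satisfy an inequality. Their proof shows by hand that a curve formed from output derivatives does not intersect itself. Later work on interconnected farming units relies on a cascade structure [2].

The general question raised in [1] is how to avoid such case-by-case arguments. The rank condition of Hermann and Krener [3] separates a state from its neighbours, but says nothing about distant states. Global results have used univalence conditions on the whole state space [4], or symbolic computations for polynomial and rational models [5], [6]. The nonlinear Kalman decomposition is likewise local in general [7].

The closest earlier results belong to realization theory. Sussmann [8], [9] showed that a complete, accessible analytic system fibres over its minimal realization. The fibres may be disconnected, and the rank condition cannot detect this. Crouch [10] showed that the minimal state space is Euclidean in the special case of finite Volterra series.

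This work proves the following results for systems on a contractible state space.

1. A tame, accessible analytic system whose finite escapes are visible in the output has a global Kalman observability decomposition. Every locally observable function is then globally observable (Theorem 1).
2. A controllable locally Lipschitz system whose forward escapes are visible is either globally observable, or each state is indistinguishable from infinitely many others. There is also a version for dissipative systems whose equilibria can be reached from every state (Theorem 2).
3. For tame analytic systems of either kind, the rank condition at one point is equivalent to global observability, and to global differential observability for suitable inputs (Theorem 3).
4. Every accessible analytic system with a proper output map is globally observable (Theorem 4).

The idea is that the inputs spread any ambiguity evenly over the state space, tameness makes the number of alternatives finite, and a contractible space cannot be divided evenly in this way. The first step of Theorem 1 adapts Sussmann's construction. Lemma 2 is classical topology, going back to Borel and Serre [11] and to P. A. Smith. The choice of inputs in Theorem 3 follows the idea of universal inputs [12], [13]. To our knowledge, the four conclusions are new.

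Section II presents the class of models and two examples. Section III contains the observability analysis, and Section IV concludes.

## II. Class of models

### A. General model

Consider

$$\dot x=f(x,u),\qquad y=h(x),\qquad x\in\mathcal X,\quad u\in\mathcal U. \tag{1}$$

All parameters are known. We write $f_u=f(\cdot,u)$ and denote its local flow by $\phi^u_t$. Inputs are piecewise constant unless stated otherwise.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^n$ is open and contractible, for example convex. The input set $\mathcal U$ is open and convex, and may be arbitrarily small. Each $f_u$ is locally Lipschitz and $h$ is continuous.

The system is *analytic* if $f$ and $h$ are real analytic. It is then *accessible* if the Lie algebra generated by the fields $f_u$ has rank $n$ at every point.

**Definition 1 (Tame system).** The system is *tame* if $f$ and $h$, with their domains, are definable in the structure $\mathbb R_{\mathrm{an,exp}}$.

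This covers finite expressions in rational functions, exponentials, logarithms and real powers, on domains given by inequalities between such expressions. It includes mass-action, Monod, Hill, Arrhenius and Logan rates. We use the following facts [14]:

- Derivatives and level sets of definable maps are definable.
- Every definable set is a finite disjoint union of connected definable analytic manifolds, called cells.
- A definable subset of a cell with empty interior in that cell has smaller dimension.

**Definition 2 (Visible escape).** Forward escape is *visible* if, whenever a maximal solution of some $f_u$ ends at a finite positive time, its output is unbounded as that time is approached. Visible backward escape is defined in the same way.

This is unboundedness observability [15], required for constant inputs only. It holds in both directions if the fields $f_u$ are complete, or if $h$ is proper.

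### B. *Hermetia illucens* temperature model

With a general growth law $G$ and heat law $Q$, the model of [1] is

$$\begin{aligned}
\dot x_1&=G(x_1,x_2),\\
\dot x_2&=-k_4x_2+k_5x_3+Q(x_1,x_2)-k_8d,\\
\dot x_3&=k_9x_2-k_{10}x_3+k_{11}u_2+k_{12}u_1(d-x_3)+k_{13}d,
\end{aligned}\tag{2}$$

with positive constants $k_i$. Here $x_1$ is the dry weight, and $y=(x_2,x_3)$ collects the medium and air temperatures. We take the heater signal $u_2$ as the input, and fix the ventilation $u_1$ and the outside temperature $d$.

The state space is the growth range $\mathcal X=(0,\bar x)\times\mathbb R^2$. We assume that $G$ and $Q$ are analytic and definable, with

$$0<G\le Cx_1(\bar x-x_1),\qquad |Q|\le C$$

for some constant $C$. When $k_1>k_3$, the laws in [1] are of this kind:

$$G=\tfrac{k_1}{k_2}r_T(x_2)\,x_1(\bar x-x_1),\qquad Q=r_T(x_2)\,\Omega_1(x_1). \tag{3}$$

In (3), $\bar x=k_2(1-k_3/k_1)$, the Logan rate $r_T$ is positive and bounded, and $\Omega_1$ is quadratic.

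The bounds make (2) complete in both time directions. The Lie algebra contains $\partial_3$, a multiple of a difference of two fields $f_u$. It contains $\partial_2$ because $[\partial_3,f_u]=k_5\partial_2-(k_{10}+k_{12}u_1)\partial_3$. Since $G>0$, the model is accessible.

### C. Food chain with a total biomass sensor

On the positive orthant, consider

$$\dot x_1=x_1\big(g_1(x)+u\big),\qquad \dot x_i=x_i\,g_i(x_{i-1},\dots,x_n)\quad(i\ge2),\qquad y=\sum_i c_ix_i, \tag{4}$$

with all $c_i>0$. Let the $g_i$ be analytic, definable and bounded on bounded sets, and let $\partial g_i/\partial x_{i-1}$ vanish nowhere for $i\ge2$.

Solutions may escape in finite time, as logistic ones do backwards. However, a bounded output gives a bounded $\frac{d}{dt}\log x_i$ for each $i$. Hence escape is visible in both directions.

By induction on $j<n$, the field $\operatorname{ad}_{f_u}^{\,j}(x_1\partial_1)$ has a nowhere vanishing component $j+1$, and all its later components are zero. Hence (4) is accessible.

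## III. Observability analysis

**Definition 3 (Global observability [3]).** Two states are *indistinguishable*, written $x\sim x'$, if for every input their outputs agree as long as both solutions exist. The *class* of $x$ is $[x]=\{x':x'\sim x\}$. The system is *globally observable* if every class is a single point.

**Definition 4 (Rank condition [3]).** For an analytic system, let $\mathcal O$ be the smallest real vector space of functions that contains the components of $h$ and is closed under all Lie derivatives $L_{f_u}$. Put $d\mathcal O(x)=\{d\varphi(x):\varphi\in\mathcal O\}$. The *rank condition* holds at $x$ if $\dim d\mathcal O(x)=n$.

The first lemma collects standard facts about the following property:

$$x\sim x'\text{ and }\phi^u_t(x)\text{ exists}\ \Longrightarrow\ \phi^u_t(x')\text{ exists and }\phi^u_t(x)\sim\phi^u_t(x'). \tag{5}$$

**Lemma 1.**

(a) If forward escape is visible, then $\sim$ is a closed equivalence relation and (5) holds for $t\ge0$.

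(b) If the system is analytic, then $x\sim x'$ if and only if $\varphi(x)=\varphi(x')$ for all $\varphi\in\mathcal O$. Also, $\dim d\mathcal O$ is constant along solutions. If escape is visible in both directions, then (5) holds for all real $t$.

(c) Suppose that the system is analytic, $\dim d\mathcal O=k$ near $x$, and $\Phi\in\mathcal O^k$ has rank $k$ at $x$. Then two points near $x$ are indistinguishable if and only if $\Phi$ takes the same value at both.

*Proof.* (a) If the solution from $x'$ escaped by time $t$, its output would be unbounded while equal to the bounded output from $x$. So it exists, and concatenation of inputs gives (5). Indistinguishable states therefore have equal lifetimes under every input, which gives transitivity. Closedness follows from continuous dependence on the initial state.

(b) If $x\sim x'$, differentiating the outputs with respect to the durations of the constant input pieces shows that all $\varphi\in\mathcal O$ agree at $x$ and $x'$. Conversely, if they agree, then $\varphi(\phi^u_t(x))-\varphi(\phi^u_t(x'))$ is analytic in $t$ with zero Taylor series. Agreement thus persists in both time directions while both solutions exist. This gives $x\sim x'$, and also (5) for negative $t$ by the argument in (a).

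The same reasoning, applied to $d(\varphi\circ\phi_t^u)(x)v$, shows that $D\phi^u_t$ and its inverse preserve $\ker d\mathcal O$.

(c) Complete $\Phi$ to coordinates on a cube. There every $d\varphi$ is a combination of the components of $d\Phi$, so $\varphi$ is a function of $\Phi$. ∎

The second lemma is topological. Manifolds are Hausdorff, second countable and without boundary.

**Lemma 2.** Let $q:\mathcal X\to\mathcal Y$ be a locally trivial fibration onto a topological manifold. Suppose that its fibre $\mathcal F$ is a manifold with finitely many connected components. Then $\mathcal Y$ and $\mathcal F$ are contractible. In particular, if $q$ is a finite covering, it has one sheet.

*Proof.* Since $\mathcal X$ is contractible, the homotopy exact sequence gives a bijection between $\pi_1(\mathcal Y)$ and $\pi_0(\mathcal F)$. So $\pi_1(\mathcal Y)$ is finite. The map $q$ lifts to a locally trivial fibration of $\mathcal X$ over the universal cover $\widetilde{\mathcal Y}$, whose fibre $\mathcal F_0$ is a component of $\mathcal F$.

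Fix a coefficient field. Let $a$ and $b$ be the largest degrees in which $\widetilde{\mathcal Y}$ and $\mathcal F_0$ have nonzero homology. They are finite because these spaces are manifolds. In the Serre spectral sequence, no nonzero differential enters or leaves

$$E^2_{a,b}=H_a(\widetilde{\mathcal Y})\otimes H_b(\mathcal F_0)\ne0 .$$

Hence $H_{a+b}(\mathcal X)\neq0$, and $a=b=0$.

Thus $\widetilde{\mathcal Y}$ is acyclic over every field, and therefore over $\mathbb Z$. Being a simply connected manifold, it is contractible by the theorems of Hurewicz and Whitehead [16].

If $\pi_1(\mathcal Y)$ were nontrivial, it would contain a subgroup $\mathbb Z/p$ with $p$ prime. The quotient of $\widetilde{\mathcal Y}$ by this subgroup would be a manifold and a $K(\mathbb Z/p,1)$. Such a space has nonzero mod $p$ homology in every degree, which is impossible for a manifold. So $\mathcal Y$ is contractible. The exact sequence then shows that $\mathcal F$ is contractible. ∎

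### A. Global Kalman decomposition

**Theorem 1.** Let (1) be analytic, tame and accessible, with escape visible in both directions. Let $k=\dim d\mathcal O(x_0)$ at any one point $x_0$.

Then there are contractible manifolds $\mathcal Y$ and $\mathcal F$, of dimensions $k$ and $n-k$, and a smooth diffeomorphism $x\mapsto(z_1,z_2)$ from $\mathcal X$ onto $\mathcal Y\times\mathcal F$ that transforms (1) into

$$\dot z_1=f_1(z_1,u),\qquad \dot z_2=f_2(z_1,z_2,u),\qquad y=h_1(z_1). \tag{6}$$

Two states are indistinguishable if and only if they have the same $z_1$. In particular, a $C^1$ function $\psi$ with $d\psi(x)\in d\mathcal O(x)$ for all $x$ takes equal values at any two indistinguishable states.

*Proof.* The first step is to show that the classes are the fibres of a fibration.

Let $\mathcal G$ be the set of finite compositions of maps $\phi^u_t$ with $t\in\mathbb R$, each taken on its natural domain. By (5), the domain of any $\gamma\in\mathcal G$ is a union of classes. Applying (5) to $\gamma^{-1}$ as well shows that $\gamma$ maps each of these classes onto a class.

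Fix $x\in\mathcal X$. By accessibility and Krener's lemma [17], there are $u_1,\dots,u_n\in\mathcal U$ and $s^0\in\mathbb R^n$ such that, with $\beta_s=\phi^{u_n}_{s_n}\circ\dots\circ\phi^{u_1}_{s_1}$, the map $s\mapsto\beta_s(x)$ has rank $n$ at $s^0$. Put

$$\gamma_s=\beta_{s^0}^{-1}\circ\beta_{s^0+s}\in\mathcal G .$$

Then $s\mapsto\gamma_s(x)$ is a local diffeomorphism sending $0$ to $x$. The orbits of $\mathcal G$ are therefore open, and since $\mathcal X$ is connected there is only one. By Lemma 1(b), $\dim d\mathcal O=k$ everywhere. By Lemma 1(c), every class is a closed embedded submanifold of dimension $n-k$.

If $k=0$, then $h$ is constant and the theorem is trivial, so let $k\geq1$. Choose $\Phi\in\mathcal O^k$ of rank $k$ at $x$. Restrict $s$ to a small ball $W$ in a $k$-dimensional subspace on which $s\mapsto\Phi(\gamma_s(x))$ is a diffeomorphism onto an open set. Since the domain of $\gamma_s$ is a union of classes, we can define

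$$\Psi:W\times[x]\to\mathcal X,\qquad \Psi(s,z)=\gamma_s(z).$$

This map satisfies

$$\Phi(\Psi(s,z))=\Phi(\gamma_s(x)). \tag{7}$$

By (7), $s$ is a smooth function of $\Psi(s,z)$, and then so is $z$. Thus $\Psi$ is an injective immersion between $n$-manifolds, hence a diffeomorphism onto an open set. It carries each slice $\{s\}\times[x]$ onto a whole class.

The maps $\Psi$ provide smooth charts for $\mathcal Y=\mathcal X/{\sim}$ and local trivializations of the quotient map $q$. The space $\mathcal Y$ is Hausdorff because $\mathcal O$ separates its points. It is second countable because $q$ is open.

The second step is to count the components of a fibre. The image of $\Phi:\mathcal X\to\mathbb R^k$ has interior, so by Sard's theorem it contains a regular value $c$. The level set $\Phi^{-1}(c)$ is a manifold of dimension $n-k$. It is definable, so it has finitely many components. A class that meets it is a closed submanifold of it of the same dimension, and is therefore a union of those components. The fibre $\mathcal F$ of $q$ thus has finitely many components.

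Finally, Lemma 2 shows that $\mathcal Y$ and $\mathcal F$ are contractible. A smooth fibre bundle over a contractible manifold is trivial, which gives the coordinates, with $z_1=q(x)$. By (5), the vector $Dq(x)f_u(x)$ depends only on $q(x)$, and so does $h(x)$. This proves (6).

A function $\psi$ as in the statement has zero derivative along the classes. They are connected, so $\psi$ is constant on each. ∎

### B. Systems with hidden backward escape

Process models often leave their physical domain in backward time while the output stays bounded. The next theorem replaces the backward assumption by reachability. It needs neither analyticity nor tameness.

Let $\mathcal D$ be the set of states that can be reached from every state. We call $f_u$ *dissipative* if it is forward complete and there is a compact $K\subset\mathcal X$ such that each compact subset of $\mathcal X$ is mapped into $K$ by $\phi^u_t$ for all large $t$.

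**Theorem 2.** Suppose that forward escape is visible and that one of the following holds.

(a) The system is controllable, that is, $\mathcal D=\mathcal X$.

(b) The set $\mathcal D$ has nonempty interior. For some $u^*\in\mathcal U$, the field $f_{u^*}$ is dissipative and has finitely many equilibria, all in $\mathcal D$.

Then either the system is globally observable, or every state in $\mathcal D$ is indistinguishable from infinitely many states.

*Proof.* Suppose that some $x_0\in\mathcal D$ has a class of finite size $N$. The transition map of any input is injective, and by (5) it sends classes into classes. Every state can be steered to $x_0$, so all classes have at most $N$ points. Every state of $\mathcal D$ can be reached from $x_0$, so its class has exactly $N$ points. It remains to prove that $N=1$.

The first step is to show that the $N$ points depend continuously on the state. Call $x$ *regular* if it has an open neighbourhood $O$ with continuous maps

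$$\sigma_1=\mathrm{id},\ \sigma_2,\dots,\sigma_N:O\to\mathcal X$$

that have pairwise disjoint images and satisfy $\sigma_i(z)\sim z$. In that case $[z]=\{\sigma_1(z),\dots,\sigma_N(z)\}$ for $z\in O$. The set $O$ meets each class at most once, so each $\sigma_i$ is injective. By invariance of domain, $\sigma_i$ is a homeomorphism onto an open set.

Exhaust $\mathcal X$ by increasing compact sets $K_j$. Let $A_j$ be the set of states whose class contains $N$ points of $K_j$ at mutual distances at least $1/j$. These sets are closed because $\sim$ is closed, and they cover $\mathcal D$. By Baire's theorem, some $A_j$ has an interior point.

On $A_j$, the map $z\mapsto[z]$ is continuous for the Hausdorff distance. Indeed, if $z_l\to z$, every subsequential limit of $[z_l]$ is an $N$-point subset of $[z]$, and so equals $[z]$. Hence interior points of $A_j$ are regular.

If $x$ is regular and a transition map $\gamma$ is defined at $x$, then the maps $\gamma\circ\sigma_i\circ\gamma^{-1}$ show that $\gamma(x)$ is regular. Consequently every point of $\mathcal D$ is regular.

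In case (a), all points are regular. The quotient map $q:\mathcal X\to\mathcal X/{\sim}$ is then open, and is an $N$-sheeted covering with sheets $\sigma_i(O)$. Since $\sim$ is closed, the quotient is Hausdorff, so it is a manifold. Lemma 2 gives $N=1$.

In case (b), we count equilibria. Write $\phi_t=\phi^{u^*}_t$, and choose an open set $V\supset K$ with compact closure in $\mathcal X$. For $t>0$, every fixed point of $\phi_t$ lies in $K$. The Brouwer degree $\deg(\mathrm{id}-\phi_t,V)$ is therefore independent of $t>0$. Dividing by $t$ and letting $t\to0$ shows that it equals $\deg(-f_{u^*},V)$.

Let $c_s$, $s\in[0,1]$, be a homotopy in $\mathcal X$ from the identity to a constant map. For large $T$, the map $\phi_T$ sends the compact set $\bigcup_s c_s(\overline V)$ into $K$. Then $\phi_T\circ c_s$ has no fixed point on $\partial V$, and it deforms $\phi_T$ to a constant with value in $V$. The degree is therefore one:

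$$\sum_{e:\ f_{u^*}(e)=0}\operatorname{ind}(-f_{u^*},e)=1. \tag{8}$$

Each equilibrium $e$ is regular. For $z$ near $e$ and small $t\ge0$, the point $\phi_t(\sigma_i(z))$ lies in $\sigma_i(O)$ and in the class of $\phi_t(z)$. Hence

$$\phi_t\circ\sigma_i=\sigma_i\circ\phi_t\quad\text{near }e .$$

In particular, $\sigma_i(e)$ is an equilibrium.

The index in (8) equals the fixed point index of $\phi_t$ on a small neighbourhood of $e$, for small $t>0$. That index is invariant under conjugation by homeomorphisms [18], so $e$ and $\sigma_i(e)$ have the same index. The equilibria thus fall into classes of $N$ points with a common index in each class. By (8), $N$ divides $1$. ∎

### C. The rank test

For a list $\bar u=(u(0),\dots,u^{(m-1)}(0))$ of derivatives of a smooth input, let

$$H_{\bar u}(x)=\big(y(0),\dot y(0),\dots,y^{(m)}(0)\big)$$

be the output derivatives from the initial state $x$. As in [1], the system is *globally differentially observable* for $\bar u$ if $H_{\bar u}$ is injective and of rank $n$ on all of $\mathcal X$.

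**Theorem 3.** Let (1) be analytic and tame, and let it satisfy the hypotheses of Theorem 1 or of Theorem 2. The following are equivalent.

(i) The rank condition holds at one point.

(ii) The system is globally observable.

(iii) Every finite list of input derivatives extends to a finite list for which the system is globally differentially observable.

*Proof.* Assume (i). Under the hypotheses of Theorem 1, we have $k=n$, so $\mathcal F$ is a point. This gives (ii), and the rank condition holds everywhere.

Under the hypotheses of Theorem 2, choose $\Phi\in\mathcal O^n$ with $\det D\Phi\not\equiv0$. By analyticity, this determinant is nonzero at some interior point of $\mathcal D$. That point can be reached from every state, so the rank condition holds everywhere by Lemma 1(b). By Sard's theorem, $\Phi(x)$ is a regular value of $\Phi$ for some $x\in\mathcal D$. The set $\Phi^{-1}(\Phi(x))$ is discrete and definable, hence finite, and it contains $[x]$. Theorem 2 gives (ii).

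If (i) fails, Lemma 1(c), applied at a point where $\dim d\mathcal O$ is maximal, shows that (ii) fails.

Indistinguishable states also have equal outputs for smooth inputs, by approximation. So (iii) implies (ii).

It remains to derive (iii) from (i) and (ii). Let $Z(\bar u)$ be the disjoint union of the two definable sets

$$\{(x,x'):x\ne x',\ H_{\bar u}(x)=H_{\bar u}(x')\},\qquad \{(x,v):v\ne0,\ DH_{\bar u}(x)v=0\}.$$

Extending $\bar u$ can only shrink $Z(\bar u)$. We claim that any given point of $Z(\bar u)$ is removed by some extension.

For a pair $(x,x')$, statement (ii) gives an input on some $[0,T]$ for which both solutions exist and the final outputs differ. For $(x,v)$, there is an input for which $y(T)$ has nonzero derivative along $v$. Otherwise, differentiation in the durations would give $v\in\ker d\mathcal O(x)=\{0\}$.

Both properties persist under input perturbations that are small in $L^1$ and take values in a fixed compact subset of $\mathcal U$. Since $\mathcal U$ is open and convex, we can perturb the input to a smooth one with derivatives $\bar u$ at zero. We can then make it polynomial, by approximating its $m$-th derivative uniformly and integrating $m$ times. For this input, the output difference, or the output derivative along $v$, is a nonzero analytic function of time. One of its derivatives at zero is nonzero, which proves the claim.

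Now partition $Z(\bar u)$ into finitely many cells, and remove one point from each by successive extensions. What remains of each cell is a proper analytic subset of a connected manifold, so it has empty interior. The dimension of $Z$ has therefore dropped. After at most $2n+1$ such rounds, $Z$ is empty. ∎

**Remark 1.** Suppose that the model depends analytically on parameters in a connected open set, and that the hypotheses hold for each parameter value. Then one nonzero $n\times n$ minor, at one state and one parameter value, proves global observability for almost all parameter values. For rational models that satisfy the hypotheses, the probabilistic polynomial-time local test of [19] becomes a global test.

### D. Proper outputs

An output map is *proper* if preimages of compact sets are compact. An example is an energy on $\mathbb R^n$ that tends to infinity with $|x|$. Such outputs make tameness unnecessary. Part (b) below also covers systems without inputs.

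**Theorem 4.** Let (1) be analytic and let $h$ be proper.

(a) If the system is accessible, it is globally observable.

(b) If the rank condition holds at every point, then $[x]=\{x\}$ for almost every $x$, whether or not the system is accessible.

*Proof.* (a) Escape is visible in both directions, so the first step of the proof of Theorem 1 applies. The classes are compact manifolds and have finitely many components. By Lemma 2 they are contractible. A compact manifold without boundary has nonzero mod 2 homology in its top degree, so each class is a point.

(b) Let $R=\{(x,x'):x\sim x'\}$ and take $(x,x')\in R$. Generic linear combinations give a $\Phi\in\mathcal O^n$ that is a local diffeomorphism at both $x$ and $x'$. Near $(x,x')$, the set $R$ lies in the graph of the analytic local diffeomorphism $\sigma$ defined by $\Phi\circ\sigma=\Phi$ and $\sigma(x)=x'$.

Within this graph, $R$ is given by the analytic equations $\varphi\circ\sigma=\varphi$ for $\varphi\in\mathcal O$. Over a connected neighbourhood of $x$, it is therefore either the whole graph or the graph over a null set. Let $R^*$ be the set of pairs of the first kind. It is an equivalence relation, and it is open and closed in $R$.

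Since $h$ is proper, the projection $R^*\to\mathcal X$ is a proper local diffeomorphism, hence a finite covering. Its local sections play the role of the maps $\sigma_i$ in Theorem 2(a). They show that $\mathcal X\to\mathcal X/R^*$ is a finite covering of a manifold. By Lemma 2, $R^*$ is the diagonal. The rest of $R$ projects onto a countable union of null sets. ∎

### E. Application to the two models

**Corollary 1.** Under the assumptions of Section II-B, model (2) is globally observable on the growth range if and only if $\partial Q/\partial x_1\not\equiv0$. Under the assumptions of Section II-C, model (4) is globally observable on the positive orthant as soon as its linearization at one positive equilibrium is observable.

*Proof.* Section II verified the hypotheses of Theorem 1 for both models, so Theorem 3 applies.

In (2), the functions $x_2$, $x_3$ and $L_{f_u}x_2$ have independent differentials wherever $\partial Q/\partial x_1\ne0$. If this derivative vanishes identically, the output does not depend on $x_1$.

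In (4), let $(A,C)$ be the linearization at an equilibrium $e$ of $f_u$. Then $dL_{f_u}^jh(e)=CA^j$, so Kalman's condition gives the rank condition at $e$. ∎

**Remark 2.** For the laws (3), the conclusion holds for every input and every observation interval. Suppose that two states give equal outputs on a short interval, for some bounded signals $u_1,u_2,d$. In the thermal time $\tau=\int r_T(x_2)\,dt$, both weights solve the same logistic equation and have equal values of $\Omega_1$. By analyticity, these values agree for all $\tau$. The two states are then indistinguishable, and hence equal. The parameter inequality of [1], which concerns all nonnegative weights, is thus unnecessary on the growth range.

### F. Necessity of the hypotheses

Each example below is analytic and satisfies the rank condition everywhere, but is not globally observable. Each violates only the named hypothesis of Theorem 1.

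1. **Tameness.** Take $\dot x=u$ and $y=\sin x$ on $\mathbb R$. Every class is infinite.

2. **Contractibility.** Take $\dot z=uz$ and $y=z^2$, with $z\in\mathbb C\setminus\{0\}$ and $u\in\mathbb C$. Then $z\sim-z$.

3. **Accessibility at every point.** On $\mathbb R^2$, with unrestricted inputs, take
$$\dot a=u_1a,\qquad \dot b=-u_1b+u_2,\qquad y=b(1+ab)(2+ab).$$
The Lie rank drops only on the line $a=0$. Off this line, the map $\sigma(a,b)=(-a,\ b+2/a)$ preserves both the dynamics and the output. The rank condition follows from $\partial_b^2h=6a(1+ab)$ and $\partial_b^3h=6a^2$ when $a\ne0$, and from $h$ and $\partial_b^2h$ when $a=0$.

4. **Visible escape.** Add the term $u_3\,(2+2ab,\,-b^2)$ to the previous dynamics. The map $\sigma$ preserves this field too. The three fields span the plane everywhere, so the system is now controllable. When $a$ reaches zero, the companion solution escapes with bounded output.

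5. **Visible backward escape.** Take $\dot x=-\sin x+u$ and $y=(\cos x,\sin x)$ on $(-\pi/2,5\pi/2)$, with $|u|<1/2$. This system is tame, accessible and forward complete, yet $0\sim2\pi$. It also shows that accessibility cannot replace reachability in Theorem 2.

## IV. Conclusion

For tame, accessible analytic systems on a contractible state space, with escape visible in both directions, the Kalman observability decomposition holds globally. One nonzero determinant then proves global observability. Under the reachability conditions of Theorem 2, the same test holds with no assumption on backward time.

The results concern observability by a suitable input, and particular inputs may still be singular. They do not cover unknown parameters, because adding these as constant states destroys accessibility. It remains open whether every locally observable function is globally observable for tame analytic systems under the hypotheses of Theorem 2.
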